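\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\dualp}[1]{\left\langle #1 \right\rangle}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Triangularization Argument for Block Relaxation in Non-Convex
Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Suppose that each of the $\theta$ blocks of a random sparse vector is hidden
  in a list of $r$ random guesses. Welper has shown that one weighted
  $\ell_1$-minimization in $r\theta$ variables finds the correct one among the
  $r^\theta$ combinations, under conditions that involve only the individual
  blocks of the sensing matrix.

  This article gives a short and elementary proof of that theorem. We compute
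  the dual certificate by forward substitution, so that each step involves
  just one new random block. This removes the need for a covering argument or
  a bound on the smallest singular value. The only concentration result taken
  from the literature is Hoeffding's inequality for scalar sums. The resulting
  bound has explicit constants and is somewhat stronger than the original one.
\end{abstract}

\section{Introduction}

Local methods for non-convex problems, such as neural network training, depend
on good initial values. If the unknown consists of $\theta$ blocks and we draw
$r$ guesses for each block, we have $r^\theta$ initial values at our disposal,
far too many to try in turn. Motivated by the widening of neural networks,
Welper \cite{Welper2020} proposed to replace this search by an optimization
over continuous \emph{selector variables}. His test case is the compressed
sensing problem
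\begin{equation}
  \begin{aligned}
    & \min_{x \in \real^N} \|x\|_p^p, & & \text{s.t.} & Ax & = y,
  \end{aligned}
  \label{eq:cs}
\end{equation}
with $A \in \real^{m \times N}$ and $0 < p \le 1$, which is $NP$-hard for $p<1$
\cite{GeJiangYe2011}. His main result \cite[Theorem 3.3]{Welper2020} says that
if the correct blocks are among the guesses, then a convex problem for the
selectors identifies them with high probability.

The proof in \cite{Welper2020}, the only one we know of, follows the usual plan
for non-uniform recovery \cite{AyazRauhut2010,FoucartRauhut2013}: first bound
the norm of a dual certificate \cite{Fuchs2004}, then test it against the wrong
guesses. Almost all of the work is in the first step. As in
\cite{KasiviswanathanRudelson2019}, the random matrix is vectorized so that the
Hanson-Wright inequality \cite{RudelsonVershynin2013} gives concentration in a
fixed direction. The covering argument of
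\cite{BaraniukDavenportDeVoreEtAl2008}, in a weighted norm, extends this to all
directions. The resulting singular value bounds then control the pseudo-inverse
that defines the certificate. More recent proofs of the Hanson-Wright
inequality \cite{Ziemann2025,Skorski} avoid decoupling by a direct comparison
with Gaussian variables, but substituting them leaves the rest of this chain in
place.

In this article, we replace the whole chain. We need the norm of just one
vector, and this does not call for an estimate that is uniform over all
directions. When the certificate is computed by forward substitution, the
triangle inequality bounds its norm in terms of two numbers per block: the
distance of the new column to the span of the earlier ones, and its inner
product with a unit vector that is already determined. A single exponential
moment bound controls both. It is a Hanson-Wright type estimate for bounded
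variables, which we prove in a few lines from a Cholesky factorization, without
decoupling or Gaussian comparison.

The argument draws on several known ideas. Triangular factorization is a
standard way to compute minimum norm solutions \cite{DemmelHigham1990}, and
successive distances to subspaces are a familiar tool for random matrices
\cite{TaoVu2006}. The golfing scheme \cite{Gross2011} also builds a certificate
from fresh randomness, although an inexact one and from batches of rows.
Determinant bounds for positive semi-definite sub-Gaussian forms underlie
\cite{HsuKakadeZhang2012}. Successive conditioning is applied to quadratic
forms in \cite{Ziemann2022,Ziemann2025}, and a diagonal part is split off by the
Cauchy-Schwarz inequality in e.g.\ \cite{Bellec2019,Ziemann2025}. Finally, the
certificate is the same vector as in \cite{Welper2020}, and we keep Welper's
test against the wrong guesses. Our contribution is the way in which the norm
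of the certificate is estimated.

Section \ref{sec:relaxation} describes the relaxed problem, states the theorem
and compares it with the original formulation. Section \ref{sec:proof} contains
the complete proof.

\section{Block Relaxation in Compressed Sensing}
\label{sec:relaxation}

\subsection{Model Problem}

Let $N = n\theta$ and $R = r\theta$, and write $A = [A^1, \dots, A^\theta]$
with $A^l \in \real^{m \times n}$. The guesses for block $l$ form the columns
of $X^l \in \real^{n \times r}$, and
$X = \operatorname{diag}(X^1, \dots, X^\theta) \in \real^{N \times R}$. We
denote the $k$-th column of a matrix $C$ by $C_{\cdot,k}$ and use the same
notation for sets of columns. The Euclidean and spectral norms are $\|\cdot\|$
and the Frobenius norm is $\|\cdot\|_F$. The block relaxation of \eqref{eq:cs}
is the convex problem
\begin{equation}
  \begin{aligned}
    & \min_{z \in \real^R} \sum_{k=1}^R w_k |z_k|, & & \text{s.t.} & AXz & = y,
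    & & \text{where } w_k := \|X_{\cdot,k}\|_p^p .
  \end{aligned}
  \label{eq:relaxed}
\end{equation}

\begin{theorem}
  \label{th:main}
  Let $0 < p \le 1$.
  \begin{enumerate}
    \item Let $x = [x^1, \dots, x^\theta] \in [-1,1]^N$ vanish outside a fixed
    set $S$ and have independent entries on $S$ with
    \begin{align*}
      \E[x_j] & = 0, & \E[x_j^2] & = p_x .
    \end{align*}
    Set $y = Ax$ and denote the part of $S$ in block $l$ by $S^l$.

    \item Let each $X^l \in [-1,1]^{n \times r}$ have $x^l$ as a column, in a
    fixed but unknown position. Let $k^l$ be the index of this column in $X$
    and $T = \{k^1, \dots, k^\theta\}$. Assume that all other entries of the
    $X^l$ are independent of each other and of $x$, with
    \begin{align*}
      \E[X^l_{jk}] & = 0, & \E[|X^l_{jk}|] & = \nu .
    \end{align*}

    \item Set
    \begin{align*}
      F & := \min_l \|A^l_{\cdot,S^l}\|_F, &
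      M & := \max_l \|A^l\|, &
      \overline{s} & := \max_l |S^l| .
    \end{align*}
  \end{enumerate}
  If $\alpha \ge 0$ and $0 \le \delta \le 1$ satisfy
  \begin{equation}
    1 - \delta = \frac{\sqrt{\theta}\, \overline{s}}{\alpha F \sqrt{p_x}},
    \label{eq:delta-alpha}
  \end{equation}
  then, except with probability at most
  \begin{equation}
    2(R-\theta) \exp\left( - \frac{\nu^2 n^2}{n + 2M^2\alpha^2} \right)
    + (\theta+1)\, 2^{\theta/8}
      \exp\left( - \frac{p_x \delta^2 F^2}{64 M^2} \right),
    \label{eq:failure}
  \end{equation}
  the indicator vector $\bar{z}$ of $T$ is the unique solution of
  \eqref{eq:relaxed}. In particular, the solution reproduces $x = X\bar{z}$.
\end{theorem}

\subsection{Recovery Probability}

The failure probability in \cite[Theorem 3.3]{Welper2020}, where $|T|=\theta$,
has the same first term as \eqref{eq:failure}. Its second term is
\begin{equation}
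  2 \left( \frac{12}{\delta} \right)^{\theta}
  \exp\left( - c \frac{F^2}{M^2}
  \min\left\{ \frac{p_x^2 \delta^2}{4K^4}, \frac{p_x \delta}{2K^2} \right\}
  \right)
  \label{eq:original}
\end{equation}
with unspecified absolute constants $c, K > 0$. Since $p_x^2 \le p_x$ and
$(\theta+1) 2^{\theta/8} \le 4^\theta$, the second term of \eqref{eq:failure}
is at most \eqref{eq:original} for $K=1$ and $c = 1/16$, and more generally for
any $K>0$ and $c = K^4/16$. Thus Theorem \ref{th:main} implies the original
theorem for all values of its parameters. The independence of the wrong guesses
from $x$, which we have spelled out, is part of the model in \cite{Welper2020}
and is used in the proof there as well.

As by-products, the prefactor no longer depends on $\delta$ and the exponent is
linear rather than quadratic in $p_x$. A comparable linear dependence is known
for restricted isometries in the Bernoulli-sub-Gaussian model
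\cite{KasiviswanathanRudelson2019}.

\section{Proof of Theorem \ref{th:main}}
\label{sec:proof}

We prove the exponential moment bound in Section \ref{sec:concentration},
construct the certificate in Section \ref{sec:certificate} and deduce recovery
in Section \ref{sec:recovery}.

\subsection{Notations and Setup}

Equation \eqref{eq:delta-alpha} presupposes $\alpha, F, p_x > 0$. It follows
that $M>0$, $\overline{s} \ge 1$ and $\delta < 1$. We abbreviate
\begin{align*}
  \mu & := \sqrt{p_x}\, F, &
  \kappa & := \mu^2/M^2, &
  \epsilon & := \delta/2 < 1/2, &
  B_l & := A^l_{\cdot,S^l}.
\end{align*}
The columns of $AX$ with indices in $T$ are $b_l := A^l x^l = B_l x^l_{S^l}$,
and their weights satisfy $0 \le w_{k^l} = \|x^l\|_p^p \le \overline{s}$.

If a random variable $U \in [-1,1]$ has mean zero and variance $p_x$, then
bounding the exponential function by its chord gives, for all $t \in \real$,
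\begin{align}
  \E[e^{tU}] & \le \cosh t \le e^{t^2/2}, \label{eq:linear} \\
  \E[e^{tU^2}] & \le 1 + p_x (e^t - 1) \le \exp\left( p_x (e^t-1) \right).
  \label{eq:square}
\end{align}

\subsection{Concentration Estimate}
\label{sec:concentration}

\begin{lemma}
  \label{lemma:quadratic}
  Let $u \in [-1,1]^s$ have independent entries with mean zero and variance
  $p_x$. For every symmetric $Q \in \real^{s \times s}$ with $\|Q\| < 1$,
  \[
    \E\left[ \exp\left( u^T Q u / 8 \right) \right] \le \det(I-Q)^{-p_x/8}.
  \]
\end{lemma}

\begin{proof}
A Cholesky factorization, with the coordinates in reverse order, gives
$I - Q = L^T L$ with $L$ lower triangular and $0 < L_{jj}^2 \le \|I-Q\| < 2$.
Write $(Lu)_j = L_{jj} u_j + h_j$, where $h_j$ depends only on
$u_1, \dots, u_{j-1}$, and put $q_j := 1 - L_{jj}^2 \in (-1,1)$. Then
\[
  u^T Q u = \|u\|^2 - \|Lu\|^2
  = \sum_j q_j u_j^2 - \sum_j \left( 2 L_{jj} h_j u_j + h_j^2 \right)
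  =: D - H .
\]
In $H$, each square compensates for the fluctuation of the cross term next to
it. Indeed, by \eqref{eq:linear},
\[
  \E\left[ e^{-(2 L_{jj} h_j u_j + h_j^2)/4} \,\middle|\,
  u_1, \dots, u_{j-1} \right]
  \le e^{L_{jj}^2 h_j^2/8 - h_j^2/4} \le 1,
\]
so that $\E[e^{-H/4}] \le 1$ by successive conditioning. For $D$, note that for
$|q|<1$
\[
  4 (e^{q/4} - 1) \le q + \frac{q^2}{4}
  \le q + \int_0^q \frac{t \, dt}{1-t} = -\ln(1-q),
\]
because $e^t \le 1 + t + t^2$ and $0 < 1-t < 2$ for $|t|<1$. Hence
\eqref{eq:square} and independence give
\[
  \E[e^{D/4}] \le \prod_j (1-q_j)^{-p_x/4} = \det(I-Q)^{-p_x/4}.
\]
The claim follows from the Cauchy-Schwarz inequality applied to
$e^{D/8} e^{-H/8}$.
\end{proof}

\subsection{The Dual Certificate}
\label{sec:certificate}

\begin{proposition}
  \label{prop:certificate}
  Except with probability at most
  $(\theta+1) 2^{\theta/8} e^{-\epsilon^2\kappa/16}$, the vectors
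  $b_1, \dots, b_\theta$ are linearly independent and there is a
  $v \in \real^m$, depending only on $x$, with
  \begin{align*}
    \|v\| & \le \alpha, & \dualp{b_l, v} & = w_{k^l}, & l & = 1, \dots, \theta .
  \end{align*}
\end{proposition}

\begin{proof}
Let $\Pi_l$ be the orthogonal projection onto $\{b_1, \dots, b_{l-1}\}^\perp$
and $d_l := \|\Pi_l b_l\|$. We enforce the equations one after the other, by
$v_0 := 0$ and
\begin{align*}
  v_l & := v_{l-1} + t_l \frac{\Pi_l b_l}{d_l}, &
  t_l & := \frac{w_{k^l} - \dualp{b_l, v_{l-1}}}{d_l},
\end{align*}
with $v_l := v_{l-1}$ if $d_l = 0$. Set $v := v_\theta$ and
$\xi_l := \dualp{b_l, \hat{v}_{l-1}}$, where
$\hat{v}_{l-1} := v_{l-1}/\|v_{l-1}\|$, or zero if $v_{l-1} = 0$.

Suppose that
\begin{align}
  \|\xi\| & \le \epsilon \mu, & \min_l d_l & \ge (1-\epsilon) \mu .
  \label{eq:good}
\end{align}
Then the $b_l$ are linearly independent and the $\Pi_l b_l / d_l$ are their
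Gram-Schmidt orthonormalization. Step $l$ achieves $\dualp{b_l, v_l} = w_{k^l}$,
and later steps preserve this because they are orthogonal to $b_l$. Moreover,
$\|v_{l-1}\| \le \|v\| = \|t\|$, so that
$d_l |t_l| \le \overline{s} + |\xi_l| \|v\|$. Taking Euclidean norms over $l$
yields
\[
  (1-\epsilon) \mu \|v\| \le \sqrt{\theta}\, \overline{s} + \epsilon \mu \|v\|,
\]
which is $\|v\| \le \alpha$, by $2\epsilon = \delta$ and
\eqref{eq:delta-alpha}.

It remains to bound the probability that \eqref{eq:good} fails. Let $\E_l$ be
the expectation conditional on $x^1, \dots, x^{l-1}$. These blocks determine
$\Pi_l$ and $\hat{v}_{l-1}$, so that Lemma \ref{lemma:quadratic} applies
conditionally, with $u = x^l_{S^l}$, to the following two choices of $Q$.

\begin{enumerate}
  \item Take $Q = aa^T/2$ with $a := B_l^T \hat{v}_{l-1}/M$. Since
  $\|a\| \le 1$, we have $\det(I-Q) \ge 1/2$ and thus
  $\E_l[\exp(\xi_l^2/(16M^2))] \le 2^{1/8}$. Successive conditioning and
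  Markov's inequality give
  \[
    P(\|\xi\| > \epsilon\mu) \le 2^{\theta/8} e^{-\epsilon^2\kappa/16}.
  \]

  \item Take $Q = -\epsilon C^T C$ with $C := \Pi_l B_l/M$. We have
  $\|C\| \le 1$ and, as $I - \Pi_l$ has rank less than $\theta$,
  \[
    \|C\|_F^2 = \frac{\|B_l\|_F^2 - \|(I-\Pi_l)B_l\|_F^2}{M^2}
    \ge \frac{F^2}{M^2} - \theta .
  \]
  The eigenvalues $\lambda \in [0,1]$ of $C^TC$ satisfy
  $\ln(1+\epsilon\lambda) \ge \epsilon(1-\epsilon/2)\lambda$. Summing over them
  and using $p_x \epsilon \le 1/2$, we obtain
  \[
    p_x \ln\det(I-Q) \ge \epsilon(1-\epsilon/2)\kappa - \theta/2 .
  \]
  Here $u^TQu = -\epsilon d_l^2/M^2$, which is at least
  $-\epsilon(1-\epsilon)\kappa$ if $d_l < (1-\epsilon)\mu$. Therefore, by
  Markov's inequality,
  \[
    P\left( d_l < (1-\epsilon)\mu \right)
    \le e^{\epsilon(1-\epsilon)\kappa/8}\,
        e^{-\epsilon(1-\epsilon/2)\kappa/8 + \theta/16}
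    \le 2^{\theta/8} e^{-\epsilon^2\kappa/16}.
  \]
\end{enumerate}
A union bound over these $\theta+1$ events finishes the proof.
\end{proof}

\subsection{Sparse Recovery}
\label{sec:recovery}

The last step consists of Welper's estimate for the wrong guesses
\cite{Welper2020} and the standard duality argument \cite{Fuchs2004}. We give
both in full.

\begin{proof}[Proof of Theorem \ref{th:main}]
The exceptional probability in Proposition \ref{prop:certificate} is the second
term of \eqref{eq:failure}. Condition on an $x$ outside of this event, which
fixes $v$. We first show that
\begin{equation}
  |\dualp{AX_{\cdot,k}, v}| < w_k \quad \text{for all } k \notin T,
  \label{eq:strict}
\end{equation}
except with probability at most the first term of \eqref{eq:failure}.

Let $k \notin T$ belong to block $l$ and let $g \in [-1,1]^n$ be the
corresponding column of $X^l$, whose distribution is unaffected by the
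conditioning. With $a := (A^l)^T v$, we have
$\dualp{AX_{\cdot,k}, v} = \dualp{g,a}$ and $\|a\| \le M\alpha$. Since
$w_k \ge \|g\|_1$, the inequality \eqref{eq:strict} can fail at $k$ only if
\[
  \sum_{j=1}^n \left( \sigma a_j g_j - |g_j| \right) \ge 0
\]
for one of the signs $\sigma = \pm 1$. The summands are independent with mean
$-\nu$. They lie in the intervals $[-|a_j|-1, \max\{0, |a_j|-1\}]$, of squared
length $\max\{1+|a_j|, 2|a_j|\}^2 \le 2 + 4a_j^2$. By Hoeffding's inequality,
stated in Appendix \ref{appendix:hoeffding}, the displayed event has
probability at most
\[
  \exp\left( - \frac{2\nu^2n^2}{2n + 4\|a\|^2} \right)
  \le \exp\left( - \frac{\nu^2n^2}{n + 2M^2\alpha^2} \right).
\]
Summing over the two signs and the $R-\theta$ indices gives the first term of
\eqref{eq:failure}.

Now assume \eqref{eq:strict}. The vector $\bar{z}$ is feasible for
\eqref{eq:relaxed}, and every feasible $z$ satisfies
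\[
  \sum_k w_k |z_k|
  \ge \sum_k z_k \dualp{AX_{\cdot,k}, v}
  = \dualp{y,v}
  = \sum_l \dualp{b_l, v}
  = \sum_k w_k |\bar{z}_k| .
\]
By \eqref{eq:strict}, equality forces $z_k = 0$ for $k \notin T$. The
constraint then reads $\sum_l (z_{k^l} - 1) b_l = 0$, and the linear
independence of the $b_l$ gives $z = \bar{z}$.
\end{proof}

\appendix

\section{Hoeffding's Inequality}
\label{appendix:hoeffding}

\begin{theorem}[{\cite[Theorem 2]{Hoeffding1963}}]
  Let $Y_1, \dots, Y_n$ be independent random variables, where $Y_j$ takes
  values in an interval of length $c_j > 0$. Then, for all $t \ge 0$,
  \[
    P\left( \sum_{j=1}^n (Y_j - \E[Y_j]) \ge t \right)
    \le \exp\left( - \frac{2t^2}{\sum_{j=1}^n c_j^2} \right).
  \]
\end{theorem}

\begin{thebibliography}{99}

\bibitem{AyazRauhut2010}
U.~Ayaz and H.~Rauhut.
\newblock Nonuniform sparse recovery with subgaussian matrices.
\newblock arXiv:1007.2354, 2010.

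\bibitem{BaraniukDavenportDeVoreEtAl2008}
R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin.
\newblock A simple proof of the restricted isometry property for random
  matrices.
\newblock {\em Constructive Approximation}, 28(3):253--263, 2008.

\bibitem{Bellec2019}
P.~C. Bellec.
\newblock Concentration of quadratic forms under a {B}ernstein moment
  assumption.
\newblock arXiv:1901.08736, 2019.

\bibitem{DemmelHigham1990}
J.~W. Demmel and N.~J. Higham.
\newblock Improved error bounds for underdetermined system solvers.
\newblock Technical Report UCB/CSD-90-587, University of California, Berkeley,
  1990.

\bibitem{FoucartRauhut2013}
S.~Foucart and H.~Rauhut.
\newblock {\em A Mathematical Introduction to Compressive Sensing}.
\newblock Birkh\"{a}user, 2013.

\bibitem{Fuchs2004}
J.-J. Fuchs.
\newblock On sparse representations in arbitrary redundant bases.
\newblock {\em IEEE Transactions on Information Theory}, 50(6):1341--1344,
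  2004.

\bibitem{GeJiangYe2011}
D.~Ge, X.~Jiang, and Y.~Ye.
\newblock A note on the complexity of $L_p$ minimization.
\newblock {\em Mathematical Programming}, 129(2):285--299, 2011.

\bibitem{Gross2011}
D.~Gross.
\newblock Recovering low-rank matrices from few coefficients in any basis.
\newblock {\em IEEE Transactions on Information Theory}, 57(3):1548--1566,
  2011.

\bibitem{Hoeffding1963}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association},
  58(301):13--30, 1963.

\bibitem{HsuKakadeZhang2012}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
\newblock A tail inequality for quadratic forms of subgaussian random vectors.
\newblock {\em Electron. Commun. Probab.}, 17(52):1--6, 2012.

\bibitem{KasiviswanathanRudelson2019}
S.~P. Kasiviswanathan and M.~Rudelson.
\newblock Restricted isometry property under high correlations.
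\newblock arXiv:1904.05510, 2019.

\bibitem{RudelsonVershynin2013}
M.~Rudelson and R.~Vershynin.
\newblock Hanson-{W}right inequality and sub-gaussian concentration.
\newblock {\em Electron. Commun. Probab.}, 18(82):1--9, 2013.

\bibitem{Skorski}
M.~Sk\'{o}rski.
\newblock A sharp {H}anson-{W}right inequality by diagonal tilting.
\newblock arXiv:2612.51047.

\bibitem{TaoVu2006}
T.~Tao and V.~Vu.
\newblock On random $\pm 1$ matrices: singularity and determinant.
\newblock {\em Random Structures \& Algorithms}, 28(1):1--23, 2006.

\bibitem{Welper2020}
G.~Welper.
\newblock A relaxation argument for optimization in neural networks and
  non-convex compressed sensing.
\newblock arXiv:2002.00516, 2020.

\bibitem{Ziemann2022}
I.~Ziemann.
\newblock A note on the smallest eigenvalue of the empirical covariance of
  causal {G}aussian processes.
\newblock arXiv:2212.09508, 2022.

\bibitem{Ziemann2025}
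I.~Ziemann.
\newblock An elementary proof of the {H}anson-{W}right inequality.
\newblock arXiv:2509.00881, 2025.

\end{thebibliography}

\end{document}
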